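# On absolute identifiability of the supporting subspace for mixtures of independent distribution laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint distribution of finitely many categorical variables usually has many representations as a mixture of independent distributions. The supporting subspace of a low-rank representation is known to be identifiable when competing mixing measures are restricted in rank. We ask when no restriction is needed, that is, when this subspace lies in the supporting subspace of *every* competing mixing measure. For a large and varied family of binary variables, this happens if and only if no latent coordinate, in any affine coordinate system, has a linear regression on the others. There is a similar criterion for variables with $L$ categories. It is met by generic models of rank $K>L$ and by no model of rank $2\le K\le L$. For binary variables and latent laws without rotational symmetry, we also find all ranks of stable mixing measures.

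**Keywords and phrases.** Latent structure analysis; supporting subspace; stability; linear regression; moment inequalities

## 1. Introduction

Linear latent structure (LLS) analysis [6] explains the dependence among many categorical variables by a few latent traits. Given the traits, the variables are independent, and their probabilities are affine functions of the traits. The mixing measure therefore spans a low-dimensional subspace, called its supporting subspace.

Kovtun, Akushevich and Yashin [7] identify this subspace among mixing measures of least rank. They support the preference for least rank by a gap theorem ([7], Thm. 4.18): if a stable distribution has a $k$-stable supporting subspace, then no stable mixing measure of rank at most $k$ produces it from another subspace. In their illustration, with 100 binary variables and rank 5, the ranks $6,\dots,90$ are excluded, and a model of rank 91 is left as a possibility.

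We ask whether there is anything on the far side of this gap. More generally, can a mixing measure of any rank reproduce the observed distribution while obeying a linear relation that the true measure violates? To our knowledge this question has not been studied.

The gap theorem is the closest earlier result. It has counterparts in factor analysis [2, 9], reviewed in [5], which also bound the number of competing factors. Results for latent classes fix the number of classes [1] or take the variables to be identically distributed within a class [10]. Our answer resembles Reiersøl's theorem [8], which identifies a linear relation through non-normality. There the errors are independent of the latent variables, whereas a competing mixing measure may distort the latent variables in a dependent way. The exceptional laws turn out to be those with a linear regression.

For a long and varied questionnaire our results have the following consequences:

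- if the rank exceeds the number of categories, the supporting subspace is generically identifiable with no assumption on the rank or stability of competing models;
- a linear regression among the traits always produces a competing model with a false relation;
- for $n$ binary variables and a latent law without rotational symmetry, the set of ranks of stable mixing measures is either $\{K\}$ or $\{K,n\}$, where $K$ is the true rank.

Section 2 states the problem. Section 3 derives our main tool, an inequality satisfied by every false relation. Sections 4 and 5 prove the two directions of the criterion, and Section 6 treats ranks. Examples are collected in Section 7, and Section 8 discusses what remains open.

## 2. The problem

Let $X_j$ take values in $\{1,\dots,L_j\}$, where $L_j\ge2$. An independent distribution of $X_1,\dots,X_n$ is given by a vector $\beta=(\beta_1,\dots,\beta_n)$ whose block $\beta_j=(\beta_{jl})_l$ is the law of $X_j$. A *mixing measure* is a probability measure $\nu$ on such vectors. It *produces* the distribution
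$$\operatorname{Mix}(\nu)(a_1,\dots,a_n)=\int\prod_j\beta_{ja_j}\,\nu(d\beta).$$

We use the terminology of [7]. The *supporting subspace* $\mathcal L(\nu)$ is the linear span of the support of $\nu$, and $\operatorname{rank}(\nu)$ is its dimension. A measure of least rank among those producing a given distribution is *essential*. The measure $\nu$ is *$k$-stable* if deletion of any $k$ blocks is injective on $\mathcal L(\nu)$. *Stable* means 1-stable.

**Definition 2.1.** The subspace $\mathcal L(\mu)$ is *absolutely identifiable* if $\operatorname{Mix}(\nu)=\operatorname{Mix}(\mu)$ implies $\mathcal L(\nu)\supseteq\mathcal L(\mu)$.

A *relation* of $\nu$ is an affine function of $\beta$ that vanishes $\nu$-almost surely. It is *false* if it does not vanish $\mu$-almost surely. Since $\sum_l\beta_{1l}=1$, affine functions are restrictions of linear ones. Hence $\mathcal L(\nu)\supseteq\mathcal L(\mu)$ exactly when $\nu$ has no false relation.

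The following observation is implicit in [7]. It shows that absolute identifiability leaves nothing beyond the gap.

**Proposition 2.2.** *If $\nu$ is stable, $\operatorname{Mix}(\nu)=\operatorname{Mix}(\mu)$ and $\mathcal L(\nu)\supseteq\mathcal L(\mu)$, then $\mathcal L(\nu)=\mathcal L(\mu)$.*

*Proof.* On $\mathcal L(\nu)$ each $\beta_{jl}$ is a linear function of the other blocks. Thus every quadratic monomial agrees on both supports with a combination of products of coordinates from different blocks. The integrals of these products are determined by the mixture. So $\mu$ and $\nu$ have the same matrix of second moments, whose column space is the supporting subspace. ∎

A mixing measure of finite rank $K=d+1\ge2$ is the affine image of a bounded random vector $\theta\in\mathbb R^d$ with nonsingular covariance. We normalize so that
$$\mathbf E\theta=0,\qquad \mathbf E\theta\theta^{T}=I,$$
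and write $\Theta$ for the convex hull of its support.

Each variable is described by an *item*. This is an affine map $\lambda_j(\theta)=m_j+A_j\theta\in\mathbb R^{L_j}$ whose values on $\Theta$ are probability vectors. Its *row space* $V_j\subseteq\mathbb R^d$ is the row space of $A_j$, and $\dim V_j\le\min(L_j-1,d)$. We fix a sequence of items and let $\mu_n$ be the law of $(\lambda_1(\theta),\dots,\lambda_n(\theta))$.

**Definition 2.3.** Let $1\le r\le d$. The vector $\theta$ has a *linear regression of defect $r$* if, in some affine coordinates, $\mathbf E[\theta_1\mid\theta_{r+1},\dots,\theta_d]$ is an affine function of $\theta_{r+1},\dots,\theta_d$.

Equivalently, there are an $r$-dimensional subspace $H$ and a unit vector $w$ with
$$\mathbf E[\,w\cdot\theta\mid \Pi\theta\,]=0, \tag{2.1}$$
where $\Pi$ is the orthogonal projection onto $H^\perp$. The normalization forces $w\in H$. For $r=d$ the condition always holds.

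**Definition 2.4.** Put $r=\min(L-1,d)$. The sequence of items is *$L$-rich* if every $r$-dimensional subspace of $\mathbb R^d$ is the row space of the limit of some subsequence of items with $L$ categories. The sequence is *uniformly positive* if, for some $b>0$, all $\lambda_{jl}\ge b$ on $\Theta$.

**Remark 2.5.** Let $0<b<1/L$. Draw items with $L$ categories independently from a density that is carried by $\{\lambda_l\ge b\text{ on }\Theta\text{ for all }l\}$ and is positive near the constant item $(1/L,\dots,1/L)$. Almost surely the sequence is $L$-rich and uniformly positive. We call such items *random items*.

In this language the main results read as follows.

**Theorem [semi-formal version of Thms. 4.2 and 5.2].** *Consider random items with $L$ categories, or any 2-rich uniformly positive sequence of binary items ($L=2$). For all large $n$, the subspace $\mathcal L(\mu_n)$ is absolutely identifiable if and only if $\theta$ has no linear regression of defect $\min(L-1,d)$.*

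**Theorem [semi-formal version of Thm. 6.3].** *For many binary items and a latent law without rotational symmetry, every stable nonessential mixing measure has rank exactly $n$. Such a measure exists if and only if $\theta$ has a linear regression of defect 1.*

## 3. Excess moments

Fix $n$, put $\mu=\mu_n$, and let $\operatorname{Mix}(\nu)=\operatorname{Mix}(\mu)$.

A *score* for $X_j$ is a vector $g_j\in[0,1]^{L_j}$ with least entry 0 and greatest entry 1. Put $x_j=g_j\cdot\beta_j\in[0,1]$. For suitable scores, any given affine function of $\beta$ takes the form
$$\ell=\ell_0+\sum_{j=1}^n\ell_jx_j .$$
Under $\mu$, the quantity $x_j$ is an affine function of $\theta$ with gradient $u_j=A_j^Tg_j\in V_j$. Its standard deviation is $|u_j|$, so $|u_j|\le\frac12$. The symbol $\mathbf E$ without a subscript refers to $\mu$.

A polynomial in $x_1,\dots,x_n$ is *multilinear* if it has degree at most one in each variable. Such a polynomial has the same expectation under $\mu$ and $\nu$. For multilinear $G$ not involving $x_k$, define the *excess moments*
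$$N_k(G)=\mathbf E_\nu[x_k^2G]-\mathbf E[x_k^2G],\qquad D_k=N_k(1).$$
They are built from moments of height 1 in the sense of [7], which the mixture does not display.

**Proposition 3.1.** *Let $\ell$ be a relation of $\nu$, and put $w=\sum_j\ell_ju_j$. Then $\ell=w\cdot\theta$ under $\mu$, so $\ell$ is false if and only if $w\neq0$. For every multilinear $F$,*
$$\mathbf E[(w\cdot\theta)F]=-\sum_k\ell_kN_k(\partial_kF). \tag{3.1}$$
*In particular,*
$$\ell_kD_k=-\,w\cdot u_k. \tag{3.2}$$

*Proof.* We have $\mathbf E\ell=\mathbf E_\nu\ell=0$, which gives the first claim. The polynomial $\ell F-\sum_k\ell_kx_k^2\partial_kF$ is multilinear, and $\mathbf E_\nu[\ell F]=0$. This gives (3.1), and $F=x_k$ gives (3.2). ∎

We call $w$ the *vector* of the relation.

The functional $N_k$ is a difference of two positive functionals. The next result says that, outside a bounded set of indices, it is itself nearly positive. The error must be proportional to $D_k$, because $\nu$ may be arbitrarily close to $\mu$. The proof uses bases of maximal volume, a classical device known as Auerbach bases or barycentric spanners [3].

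**Proposition 3.2.** *Let $T\ge2$ be an integer, and put $\delta=d/T$. There is a set $R$ of at most $Td$ indices with the following property. Let $k\notin R$, and let $G$ be multilinear in the variables outside $R\cup\{k\}$, with $0\le G\le1$ on the unit cube. Then*
$$D_k\ge0,\qquad -\delta D_k\le N_k(G)\le(1+\delta)D_k .$$

*Proof.* For $\varepsilon>0$ put $s_j=(\max(D_j,0)+\varepsilon)^{1/2}$ and $v_j=u_j/s_j$. Choose disjoint index sets $B_1,\dots,B_T$ in turn. Among the vectors $v_j$ not yet used, $B_t$ selects a basis of their span that has maximal volume. If the span is zero, $B_t$ is empty. Let $R=\bigcup_tB_t$.

Fix $k\notin R$. By Cramer's rule and maximality, for each $t$ we have $v_k=\sum_{i\in B_t}c_iv_i$ with $|c_i|\le1$. So, for a suitable constant, the function
$$z_t=x_k-\sum_{i\in B_t}\frac{c_is_k}{s_i}x_i-\text{const}$$
vanishes $\mu$-almost surely.

Let $t\ne t'$. The polynomial $z_tz_{t'}G-x_k^2G$ is multilinear, so
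$$N_k(G)=\mathbf E_\nu[z_tz_{t'}G].$$
Comparing the expectations of $(z_t-z_{t'})^2$ under $\nu$ and $\mu$ in the same way gives
$$\mathbf E_\nu(z_t-z_{t'})^2=\sum_{i\in B_t\cup B_{t'}}c_i^2s_k^2\frac{D_i}{s_i^2}\le2d\,s_k^2 .$$
Write $\operatorname{Av}$ for the average over pairs $t\ne t'$. Then
$$\operatorname{Av}z_tz_{t'}=\Big(\frac1T\sum_tz_t\Big)^2-\frac1{2T}\operatorname{Av}(z_t-z_{t'})^2 .$$
Multiply by $G$ and integrate against $\nu$. Since $0\le G\le1$, we get $N_k(G)\ge-\delta s_k^2$.

Let $\varepsilon\to0$ along a sequence on which $R$ is constant. This gives $N_k(G)\ge-\delta\max(D_k,0)$. Taking $G=1$ shows that $D_k\ge0$. Replacing $G$ by $1-G$ gives the upper bound. ∎

Below, $\min$ and $\operatorname{osc}=\max-\min$ are taken over the unit cube.

**Theorem 3.3.** *Let $w$ be the vector of a relation of $\nu$, put $\rho_k=w\cdot u_k$, and take $R,\delta$ from Proposition 3.2. Every multilinear $F$ in the variables outside $R$ satisfies*
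$$\mathbf E[(w\cdot\theta)F]\ \ge\ \sum_k\Big(\min(\rho_k\partial_kF)-\delta\,|\rho_k|\operatorname{osc}\partial_kF\Big). \tag{3.3}$$

*Proof.* Only indices $k\notin R$ contribute. Rescaling $\partial_kF$ in Proposition 3.2 gives $N_k(\partial_kF)=D_ky_k$, where $y_k$ lies within $\delta\operatorname{osc}\partial_kF$ of the range of $\partial_kF$ on the cube. By (3.1) and (3.2), the left side of (3.3) equals $\sum_k\rho_ky_k$. ∎

The unknown moments of $\nu$ have disappeared from (3.3). The measure $\nu$ enters only through $w$, the scores and the set $R$, whose size does not grow with $n$.

## 4. Absolute identifiability of the supporting subspace

We first pass to the limit in (3.3).

**Proposition 4.1.** *Suppose that, along a sequence $n\to\infty$, measures $\nu_n$ producing $\operatorname{Mix}(\mu_n)$ have relations with unit vectors $w_n\to w$ and with scores $g_j^{(n)}\to g_j$ for every $j$. Let $U$ be the set of limits of subsequences of $u_j=A_j^Tg_j$. Let $C$ be the closed convex cone generated by those $u\in U\cup(-U)$ with $w\cdot u\ge0$. Then*
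$$\mathbf E[(w\cdot\theta)e^{a\cdot\theta}]\ \ge\ 0\ \ge\ \mathbf E[(w\cdot\theta)e^{-a\cdot\theta}]\qquad(a\in C). \tag{4.1}$$

*Proof.* Write $x_j=g_j\cdot\lambda_j$. By continuity it suffices to treat
$$a=\sum_{s=1}^qc_su^{(s)},\qquad u^{(s)}\in U,\qquad c_s\,w\cdot u^{(s)}\ge0 .$$
For each $s$ choose a limit $x^{(s)}$ of a subsequence of the affine functions $x_j$ whose gradient is $u^{(s)}$. Put $c=\sum_s|c_s|$.

Fix $T$. Along a subsequence, the indicators of the exceptional sets of the $\nu_n$ converge pointwise to the indicator of a set $R$ with $|R|\le Td$. Inequality (3.3) then holds for $w$, the limiting scores, and any fixed $F$ in finitely many variables outside $R$.

For $m>c$ choose disjoint sets $S_1,\dots,S_q$ outside $R$, each of $m$ indices, such that $|x_k-x^{(s)}|\le1/m$ on $\Theta$ for $k\in S_s$. For $\sigma=\pm1$ put
$$F_m=\sigma\prod_s\prod_{k\in S_s}\Big(1+\frac{\sigma c_sx_k}{m}\Big).$$
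On the cube, for $k\in S_s$, the derivative $\partial_kF_m$ is $c_s/m$ times a number in $(0,e^c]$. Also $|u_k-u^{(s)}|\le1/m$, so $c_s\rho_k\ge-|c_s|/m$. The right side of (3.3) is therefore at least $-ce^c(1/m+\delta)$.

As $m\to\infty$, the function $F_m$ converges uniformly on $\Theta$ to $\sigma\exp(\sigma\sum_sc_sx^{(s)})$. This is a positive multiple of $\sigma e^{\sigma a\cdot\theta}$, and it does not depend on $T$. Letting $T\to\infty$ gives (4.1). ∎

**Theorem 4.2.** *Let $K>L$, and let the sequence of items be $L$-rich. If $\theta$ has no linear regression of defect $L-1$, then $\mathcal L(\mu_n)$ is absolutely identifiable for all sufficiently large $n$. For these $n$, every stable mixing measure producing $\operatorname{Mix}(\mu_n)$ is essential and has supporting subspace $\mathcal L(\mu_n)$.*

*Proof.* Put $r=L-1$, and suppose that false relations exist for infinitely many $n$. Normalize their vectors to unit length. Each set of scores is compact, so a diagonal subsequence satisfies the hypotheses of Proposition 4.1.

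We claim that $C$ contains a nonzero vector of every $r$-dimensional subspace $V$. Along some subsequence of items with $L$ categories, $A_j\to A$ with row space $V$, and $g_j\to g$. The matrix $A$ has rank $L-1$ and zero column sums, so the kernel of $A^T$ consists of the constant vectors. The score $g$ is not constant. Hence $u=A^Tg$ is a nonzero element of $U\cap V$, and one of $\pm u$ lies in $C$.

Let $C_0=C\cap(-C)$. The closed cone $C\cap C_0^\perp$ contains no line, so some vector $h$ has positive inner product with all its nonzero elements. The subspace $C_0^\perp\cap h^\perp$ meets $C$ only at 0. By the claim its dimension is less than $r$, and so $\dim C_0^\perp\le r$.

Choose an $r$-dimensional subspace $H\supseteq C_0^\perp$. For $a\in H^\perp$ both $a$ and $-a$ lie in $C$, so (4.1) gives $\mathbf E[(w\cdot\theta)e^{a\cdot\theta}]=0$. These exponentials span a dense subspace of the continuous functions of $\Pi\theta$. Thus (2.1) holds, contrary to the assumption.

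The last statement follows from Proposition 2.2. ∎

The assumption on $\theta$ is generic.

**Proposition 4.3.** *Let $r<d$. Among laws with nonsingular covariance on a fixed convex body in $\mathbb R^d$, those with no linear regression of defect $r$ form a weakly open and dense set.*

*Proof.* The normalization of $\theta$ depends continuously on its law, and the pairs $(H,w)$ range over a compact set. The identities $\mathbf E[(w\cdot\theta)e^{a\cdot\Pi\theta}]=0$, $a\in\mathbb R^d$, pass to limits. This proves openness.

Laws with finitely many, but at least $4d$, atoms whose coordinates are algebraically independent are dense. Suppose such a law has a linear regression of defect $r$. Group its atoms into classes modulo $H$. An atom alone in its class lies on the hyperplane $w\cdot\theta=0$, so there are at most $d$ such atoms. A class of size $s\ge2$ contains at least $s/3$ disjoint pairs. We thus find $d$ disjoint pairs of atoms whose differences lie in $H$. These differences are linearly independent, which contradicts $r<d$. ∎

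Theorem 3.3 also gives a test for a given finite family. Let all items be binary, with $x_j=\beta_{j1}$. Call a pair $\{i,j\}$ a *witness against $w$* if
$$\big|\mathbf E[(w\cdot\theta)(x_i-\tfrac12)(x_j-\tfrac12)]\big|>|w\cdot u_i|+|w\cdot u_j| . \tag{4.2}$$

**Theorem 4.4.** *(a) If every $w\ne0$ has more than $2d^2$ pairwise disjoint witnesses, then $\mathcal L(\mu_n)$ is absolutely identifiable.*

*(b) Let the items be independent and identically distributed. Suppose that, for each $w\ne0$, a pair is a witness against $w$ with probability at least $p$. Put $M=\lfloor n/2\rfloor$, and assume $p(M-d)\ge4d^2$. Then absolute identifiability fails with probability at most*
$$\binom{4M+d}{d-1}e^{-p(M-d)/8}.$$

*Proof.* (a) Let $w$ be the vector of a false relation. Take $T=2d$, so that $\delta=\frac12$ and $|R|\le2d^2$. Apply (3.3) to $F=\pm(x_i-\frac12)(x_j-\frac12)$. It shows that every witness against $w$ meets $R$, which is impossible.

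(b) Split the items into $M$ disjoint pairs. Condition (4.2) has the form $|t\cdot w|>|u_i\cdot w|+|u_j\cdot w|$. It says that the four linear forms $(t\pm u_i\pm u_j)\cdot w$ are all positive or all negative.

These $4M$ forms, together with the $d$ coordinates, divide $\mathbb R^d\setminus\{0\}$ into cells of constant signs. The closure of each cell contains a ray on which $d-1$ independent forms of the family vanish. A witness against that ray is a witness against the whole cell. So it suffices to check at most $\binom{4M+d}{d-1}$ lines.

Each line depends on fewer than $d$ pairs. Conditionally on these, Chernoff's inequality bounds the probability of at most $2d^2$ witnesses among the other pairs by $e^{-p(M-d)/8}$. ∎

**Remark 4.5.** Thus a number of items of order $(d^2+d\log(1/p))/p$ suffices. Let
$$\tau(a,a',a'')=\mathbf E[(a\cdot\theta)(a'\cdot\theta)(a''\cdot\theta)]$$
be the third moment tensor. Suppose that $\tau(w,\cdot,\cdot)$ is nonzero on $w^\perp$ for every $w\ne0$. For random items the probability of (4.2) is then positive and lower semicontinuous in $w$, so one can take $p>0$. When $d\ge3$ this supposition holds for almost every $\tau$, because its failure at a given $w$ imposes $d(d-1)/2>d-1$ linear conditions.

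## 5. Construction of false relations

Now assume (2.1), and let all $\lambda_{jl}\ge b>0$ on $\Theta$. Put
$$\Delta=\operatorname{diam}\Theta\ge2,\qquad \gamma=\frac b{2\Delta},\qquad\eta=\gamma^2 .$$
The rows of $A_j$ have norm at most $\frac12$. Hence $\lambda_j(\theta+z)$ is a probability vector whenever $\theta\in\Theta$ and $|z|\le2b$.

Call an item *active* if $V_j$ meets $w+H^\perp$, and *passive* if $V_j\subseteq H^\perp$. If $r=1$, every item is one or the other. Random items are almost surely active when $r=\min(L-1,d)$.

In the construction, each active item responds to its own perturbed copy of $\theta$. One further item absorbs the perturbations.

**Proposition 5.1.** *Let items $0,\dots,m$ be active, where $m\ge1$, and let items $m+1,\dots,n-1$ be passive. Let $x_j$ be an affine function of $\beta_j$ whose gradient under $\mu_n$ is $u_j$, with $u_j\in w+H^\perp$ for $j\le m$. Suppose that*
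$$u_0=\sum_{j\ge1}c_ju_j+tw,\qquad 0<c_{j+1}\le\tfrac\eta2c_j\ \ (1\le j<m),\qquad 0<t\le\eta c_m . \tag{5.1}$$
*Then some mixing measure producing $\operatorname{Mix}(\mu_n)$ has a false relation of the form $x_0-\sum_{j\ge1}c_jx_j-\mathrm{const}$.*

*Proof.* Taking the inner product of (5.1) with $w$ gives $c_1+\dots+c_m+t=1$. Put $\varphi=w\cdot\theta=\varphi^+-\varphi^-$.

*Step 1: a coupling.* By (2.1), $\varphi^+$ and $\varphi^-$ have the same conditional mean given $\Pi\theta$. On the event $\{\varphi<0\}$, draw $\theta'$ from the conditional law of $\theta$ given $\Pi\theta$, reweighted by $\varphi^+$, and put $h=\theta'-\theta$. Elsewhere put $h=0$. Then $h\in H$, $\theta+h\in\Theta$ and $w\cdot h\ge\varphi^-$. For every bounded measurable $f$,
$$\mathbf E[\varphi f(\theta)]=\mathbf E\big[\varphi^-\,(f(\theta+h)-f(\theta))\big]. \tag{5.2}$$
Let $\alpha=\varphi^-/(w\cdot h)$ on $\{\varphi<0\}$, and $\alpha=0$ elsewhere. Thus $0\le\alpha\le1$.

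*Step 2: the perturbations.* Put $q=\eta/(1+\eta)$ and $\varepsilon_j=t\alpha/(\eta c_j)$ for $1\le j\le m$. Given $(\theta,h)$, visit the items $m,m-1,\dots,1$ in turn, stopping according to these rules.

- Item $m$ is visited with probability $\varepsilon_m$.
- A visited item $j\ge2$ receives $\xi_j=1$ with probability $q$, and $\xi_j=-\eta$ otherwise.
- If $\xi_j=1$, item $j-1$ is visited with probability $c_j/(qc_{j-1})$. If $\xi_j=-\eta$, the process stops.
- If item 1 is visited, it receives $\xi_1=\pm\gamma$ with equal probabilities.

By (5.1), all these probabilities are at most 1. Unvisited items, including the passive ones, receive $\xi_j=0$.

Item $j$ is visited with probability $\varepsilon_j$, and in that case $\xi_{j+1}=\dots=\xi_m=1$. Given a visit and all earlier steps, $\xi_j$ has mean 0 and variance $\eta$.

Let $\nu$ be the law of the vector with blocks
$$\beta_j=\lambda_j(\theta+\xi_jh)\quad(j\ge1),\qquad \beta_0=\lambda_0(\theta+Zw),$$
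where
$$Z=(w\cdot h)\sum_{j=1}^mc_j\xi_j-t\varphi .$$
For $j\ge1$, either $\theta+\xi_jh\in\Theta$ or $|\xi_jh|\le\gamma\Delta<2b$. Since $c_1\le1$, $c_2+\dots+c_m\le\eta$ and $t\le\eta$, we also have $|Z|\le\Delta(\gamma+2\eta)<2b$. So all blocks are probability vectors.

*Step 3: the mixture is unchanged.* Fix categories $a_j$. Put $f_j=\lambda_{ja_j}$, $f=\prod_{j\ge1}f_j$ and $F=\prod_{j\ge1}\beta_{ja_j}$. Each factor of $F$ is affine in its own $\xi_j$. Integrating out $\xi_1,\xi_2,\dots$ in this order gives $\mathbf E[F\mid\theta,h]=f(\theta)$ and, for $1\le j\le m$,
$$\mathbf E[\xi_jF\mid\theta,h]=\eta\varepsilon_j\,\big(f_j(\theta+h)-f_j(\theta)\big)\prod_{1\le i<j}f_i(\theta)\prod_{i>j}f_i(\theta+h).$$
Here we used that passive factors are constant along $H$. Because $c_j\eta\varepsilon_j=t\alpha$ for each of these $j$, the weighted sum telescopes:
$$\sum_{j=1}^mc_j\,\mathbf E[\xi_jF\mid\theta,h]=t\alpha\,\big(f(\theta+h)-f(\theta)\big).$$
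Multiplying by $w\cdot h$ and using (5.2), we obtain $\mathbf E[ZF]=0$. Since $\beta_{0a_0}=f_0(\theta)+\mathrm{const}\cdot Z$, it follows that $\mathbf E[\beta_{0a_0}F]=\mathbf E[f_0(\theta)f(\theta)]$. Hence $\operatorname{Mix}(\nu)=\operatorname{Mix}(\mu_n)$.

*Step 4: the relation.* By (5.1), the constant can be chosen so that $\ell=x_0-\sum_jc_jx_j-\mathrm{const}$ equals $t\varphi$ under $\mu_n$. We have $u_0\cdot w=1$, and $u_j\cdot h=w\cdot h$ for active items. So under $\nu$,
$$\ell=t\varphi+Z-(w\cdot h)\sum_{j=1}^mc_j\xi_j=0 .$$
∎

**Theorem 5.2.** *Let the items be $L$-rich and uniformly positive. Suppose that (2.1) holds with $r=\min(L-1,d)$, and that every item is active or passive. Then, for all sufficiently large $n$, some mixing measure producing $\operatorname{Mix}(\mu_n)$ has a false relation. If all items are binary, this measure can be chosen stable.*

*Proof.* Choose $u_j\in V_j\cap(w+H^\perp)$ for each active item, and let $x_j$ be a corresponding affine function of $\beta_j$. For passive items take $x_j=\beta_{j1}$.

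Every point $a\in w+H^\perp$ is the limit of a subsequence of the active $u_j$. Indeed, $a$ lies in some $r$-dimensional complement $V$ of $H^\perp$. By richness, a subsequence of the row spaces $V_j$ has dimension $r$ and converges to $V$. Their unique points of intersection with $w+H^\perp$ converge to $a$.

Put $k=d-r+1$. Choose active items, renumbered $1,\dots,k$, whose vectors form an affine basis of $w+H^\perp$. The points whose barycentric coordinates satisfy $0<c_{j+1}<\eta c_j/2$ for $1\le j<k$ form a nonempty relatively open set. It contains the vector of some further item, which we number 0.

Let $n$ be so large that these $k+1$ items are among the first $n$. Number the other active items $k+1,\dots,m$. For $s>0$ put
$$c_{k+i}=s(\eta/2)^i\quad(1\le i\le m-k),\qquad t=s(\eta/2)^n,$$
and put $c_j=s$ for passive items.

The vectors $u_1,\dots,u_k$ form a linear basis of $\mathbb Rw\oplus H^\perp$, which contains all vectors in (5.1). So the equation in (5.1) determines $c_1,\dots,c_k$ as continuous functions of $s$. For small $s$ the inequalities hold too, and Proposition 5.1 applies.

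For binary items, the relation involves every block with a nonzero coefficient. Each block is therefore determined by the others on $\mathcal L(\nu)$, which means that $\nu$ is stable. ∎

## 6. Ranks of stable mixing measures

In this section all items are binary and $x_j=\beta_{j1}$. We assume that the items are in *general position*: any $d$ of the gradients $u_j$ are linearly independent. For $n>d$ the measure $\mu_n$ is then $(n-d)$-stable, so the gap of [7] extends to rank $n-d$.

Let $\nu$ produce $\operatorname{Mix}(\mu_n)$, and let $W(\nu)\subseteq\mathbb R^d$ be the space of vectors of its relations.

**Proposition 6.1.** *If $\nu$ has a false relation, then $\operatorname{rank}(\nu)=n+1-\dim W(\nu)$.*

*Proof.* The relations of $\nu$, as affine functions of $x_1,\dots,x_n$, form a space of dimension $n+1-\operatorname{rank}(\nu)$. It remains to show that a relation is determined by its vector.

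A nonzero relation with vector 0 involves at least $d+1$ items, by general position. By (3.2), $D_k=0$ for these items. Applying (3.2) to a false relation with vector $w$ gives $w\cdot u_k=0$ for the same items. Hence $w=0$, a contradiction. ∎

Third moments extend the gap to rank $n-2$, without any richness assumption.

**Theorem 6.2.** *Suppose that no nonzero quadratic form vanishes at all of $u_1,\dots,u_n$. If the third moment tensor $\tau$ lies outside a Lebesgue null set depending only on $d$, then every stable $\nu$ has either $\mathcal L(\nu)=\mathcal L(\mu_n)$ or $\operatorname{rank}(\nu)\ge n-1$.*

*Proof.* If the conclusion fails, Propositions 2.2 and 6.1 show that $W(\nu)$ contains a three-dimensional subspace $W$. Let $\pi$ be the orthogonal projection onto $W$, and let $\times$ be a vector product in $W$.

Fix $i,j$ such that $w=\pi u_i\times\pi u_j$ is nonzero. Neither $u_i$ nor $u_j$ is orthogonal to $W$, so $D_i,D_j\ne0$ by (3.2). Since $w\perp u_i,u_j$, the relation with vector $w$ has $\ell_i=\ell_j=0$. Identity (3.1), with $F=(x_i-\mathbf Ex_i)(x_j-\mathbf Ex_j)$, now gives $\tau(w,u_i,u_j)=0$.

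Thus $\tau(\pi a\times\pi a',a,a')$ vanishes at all pairs $(a,a')=(u_i,u_j)$. It is a quadratic form in each of $a$ and $a'$, so it vanishes identically. By continuity,
$$\tau(w,a,a')=0\qquad\text{whenever } w\in W\text{ and }a,a'\perp w .$$

Take an orthonormal basis $e_1,\dots,e_d$ with $e_1,e_2,e_3\in W$. Then $\tau_{123}=0$, and $\tau_{skk}=0$ for $s\le3<k$. These are $3(d-3)+1$ independent conditions, while $W$ depends on $3(d-3)$ parameters. Such tensors form a null set. ∎

We say that $\theta$ has *rotational symmetry* if its law is invariant under all rotations of some two-dimensional subspace that fix the orthogonal complement. The link between linear regressions and such symmetry goes back to characterizations of spherical laws, such as [4].

**Theorem 6.3.** *Let the items also be 2-rich and uniformly positive, and suppose that $\theta$ has no rotational symmetry. For all sufficiently large $n$, the set of ranks of stable mixing measures producing $\operatorname{Mix}(\mu_n)$ is*

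- *$\{K\}$, if $\theta$ has no linear regression of defect 1;*
- *$\{K,n\}$, if it has one.*

*Proof.* Suppose that $\dim W(\nu_n)\ge2$ for infinitely many $n$. Along a subsequence, two-dimensional subspaces of $W(\nu_n)$ converge to a plane $W$. Proposition 4.1 applies to every unit vector $w\in W$. By richness every line through 0 contains a nonzero element of $U$, so the corresponding cone $C$ contains $w^\perp$. Hence
$$\mathbf E[(w\cdot\theta)e^{a\cdot\theta}]=0\qquad(w\in W,\ a\perp w).$$

Let $J$ be the generator of the rotations of $W$. For every $a$ we have $Ja\in W$ and $Ja\perp a$. So the Laplace transform $\mathbf Ee^{a\cdot\theta}$ has zero derivative along the vector field $Ja$. This means that $\theta$ has rotational symmetry, a contradiction.

Therefore $\dim W(\nu)\le1$ for all large $n$ and all $\nu$. By Propositions 2.2 and 6.1, a stable $\nu$ has rank $K$ if it has no false relation, and rank $n$ otherwise. The measure $\mu_n$ itself is stable. Theorems 4.2 and 5.2 decide whether rank $n$ occurs. ∎

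## 7. Examples

**Example 7.1 (small rank excludes absolute identifiability).** Let $n\ge2$, and let all items be positive on $\Theta$ with row space $\mathbb R^d$. This is the typical situation when $K\le L$. Take $H=\mathbb R^d$, any unit vector $w$, and $u_j=w$ for all $j$. Choose $c_1,\dots,c_{n-1},t$ in geometric progression with ratio $\eta/2$ and sum 1. Proposition 5.1 gives a false relation.

In particular, every model of rank 2 with $n\ge3$ nonconstant binary items that are positive on $\Theta$ has a stable competitor of rank $n$. Example 6.6 of [7] is an instance with $n=3$.

**Example 7.2 (familiar latent laws are exceptional).** Independent traits have a linear regression of defect 1, and so do bounded elliptical laws. So does a Dirichlet vector $(y_1,\dots,y_K)$ with parameters $\alpha_i$, because
$$\mathbf E[y_1\mid y_3,\dots,y_K]=\frac{\alpha_1}{\alpha_1+\alpha_2}(1-y_3-\dots-y_K).$$
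With random binary items, all these models have stable nonessential mixing measures for every large $n$. When $K\ge3$, Proposition 4.3 and Theorem 4.2 show that arbitrarily close latent laws have none once $n$ is large enough.

**Example 7.3 (four latent classes in a plane).** Let $\theta\in\mathbb R^2$ have four atoms, no three collinear, and take random binary items. In (2.1), an atom alone on its line parallel to $H$ must lie on the line $w\cdot\theta=0$. At most two atoms can do so. Hence a linear regression of defect 1 requires one of the following:

- the atoms split into two pairs lying on parallel lines;
- the mean lies on a line through two atoms.

Both conditions are also sufficient. In the first case, let $w\cdot\theta$ vanish at the barycenters of the two pairs. In the second, let it vanish on the given line, and take $H$ parallel to the segment joining the other two atoms.

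So, for large $n$, absolute identifiability fails exactly in these two cases. A trapezoid always admits a false relation, and a generic quadrilateral does not.

**Example 7.4 (signed measures always have false relations).** Let the items be binary and nonconstant. Let $\ell=0$ be any hyperplane through the mean of $(x_1,\dots,x_n)$ with $\ell_1,\dots,\ell_n\ne0$.

A multilinear polynomial that vanishes on the part of this hyperplane inside the cube is divisible by $\ell$. Comparing degrees in each variable shows that it is a constant multiple of $\ell$, so its expectation is zero. The functional $F\mapsto\mathbf EF$ on multilinear polynomials is therefore a linear combination of evaluations at points of that part. In other words, the hyperplane carries a signed mixing measure producing $\operatorname{Mix}(\mu_n)$.

For almost every such hyperplane the relation is false. Theorem 4.2 thus depends on the positivity of $\nu$, and no argument that applies equally to signed measures can prove it.

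## 8. Discussion

Absolute identifiability gives the supporting subspace a meaning that does not rest on a preference for simple models. The subspace is the intersection of the supporting subspaces of all mixing measures that fit the observed distribution. Any linear dependence among response probabilities found in any such measure then holds for the true one.

Return to 100 binary variables and rank 5, now with generic items. The gap theorem of [7] excludes other stable models up to rank 96. For almost every third moment tensor, Theorem 6.2 also excludes ranks 97 and 98. Only $n-1$ and $n$ remain, since a measure of rank $n+1$ is not stable. As random items are added, rank $n-1$ disappears unless the latent law has rotational symmetry. Both ranks disappear unless it has a linear regression of defect 1.

Two questions are left open. The first is quantitative. Theorem 4.2 is proved by compactness and gives no bound on the number of items. Theorem 4.4 gives a bound for binary items when third moments supply witnesses, but we do not know the optimal number.

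The second concerns latent laws with rotational symmetry. They have a linear regression of defect 1, so Theorem 5.2 provides stable nonessential mixing measures for them. We have not determined which of the ranks $n+1-d,\dots,n$ occur.
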